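# Sharp Limits on Policy Interpolation in Entropy-regularized Value-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which interpolations of past policies can serve as the KL baseline of entropy-regularized value iteration. Zhu and Matsubara (2020) based a monotonic improvement guarantee on a vanishing bound for the divergence between consecutive iterates, and left open its extension to interpolations of several iterates. We study the case in which the interpolated policy becomes the next baseline. Let $\alpha$ be the share of the KL term in the total regularization weight, and let $R$ be the largest total weight that one iterate receives over time. We prove that a periodic rule with finite memory converges on every finite MDP if and only if $\alpha R\le1$ or the rule is the recursion of conservative policy iteration, possibly run on interleaved subsequences. Every other such rule makes the exact tabular iteration cycle forever on some two-action MDP. For a fixed discount factor $\gamma$, all finite-memory rules converge on every finite MDP if and only if $\gamma(1+\alpha)\le1$.

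## Introduction

A reinforcement learning (RL) agent that acts while it learns should not keep losing the performance it has gained. Two devices are commonly used against such *policy oscillation*. One interpolates the new policy with an older one (Kakade and Langford 2002). The other penalizes the Kullback-Leibler (KL) divergence from a baseline policy, as in conservative value iteration (CVI) (Kozuno, Uchibe, and Doya 2019).

Zhu and Matsubara (2020) combine the two. Their guarantee rests on the fact that the divergence between consecutive exact CVI policies decays geometrically, at a rate independent of the environment. They close by proposing to interpolate arbitrary policies of the sequence, and name the extension of this divergence bound as a difficulty to be resolved.

If the interpolated policy is only deployed, the iterates are unaffected, and mixtures of recent iterates converge along with them. The question has substance when learning continues from the interpolated policy, so that it becomes the next baseline. The same situation arises whenever the baseline is a delayed copy, a checkpoint or an average.

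In this paper we find the exact limits of that extension.

- Theorem 5 classifies all periodic interpolation rules with finite memory. There are two mechanisms for convergence, and every rule that has neither can cycle forever.
- Theorem 6 shows that $1/(1+\alpha)$ is the largest discount factor at which every finite-memory rule is safe.

The counterexamples use exact, synchronous, tabular updates and the standard initialization. They cover mild rules: with $\alpha=0.9$, mixing the last two iterates with a coefficient that alternates between $0.4$ and $0.6$ can cycle, although every constant coefficient converges.

We first review related work and fix notation. We then state the criterion and apply it to specific rules. The proofs are in the Appendix.

## Related Work

Policy oscillation is usually attributed to approximation (Bertsekas 2011; Wagner 2011). Conservative policy iteration (CPI) counters it by mixing each greedy policy into the previous mixture (Kakade and Langford 2002; Pirotta et al. 2013). Vieillard, Pietquin, and Geist (2020) show that this recursion still converges under partial evaluation. Zhu and Matsubara (2020) and Zhu, Kitamura, and Matsubara (2021) mix two consecutive regularized iterates.

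Convergence of KL-regularized dynamic programming is well understood when the baseline is the latest iterate (Azar, Gómez, and Kappen 2012; Kozuno, Uchibe, and Doya 2019; Vieillard et al. 2020; Liu, Li, and Wei 2025). Davey et al. (2025) give a sufficient memory length for a variant that truncates the sum of past action values. Moving-average baselines are used in practice (Nachum et al. 2018), and Zhang and Ba (2026) derive a stability condition for their linearized policy gradient dynamics. We know of no earlier necessary and sufficient condition for value iteration with mixed baselines.

The closest negative result is due to Williams and Baird (1993), who show that policy iteration can cycle when individual states are updated out of step. The question answered by Theorem 6 resembles the one Chazan and Miranker (1969) settled for linear iterations with delays. In our setting every state is updated at every step from the latest values, and all states share the same weights.

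Our convergence proofs adapt two known tools: the shift and monotonicity argument used by Liu, Li, and Wei (2025), and the divergence from the optimal policy as a potential (Agarwal et al. 2021). The main contribution is the matching necessity results.

## Preliminary

### Entropy-regularized Value Iteration

An MDP has finitely many states, a common finite action set, a transition kernel $P$, rewards $r\in[-1,1]$, a discount factor $\gamma\in(0,1)$ and a starting state. We write $J(\pi)$ for the unregularized discounted return.

Given an entropy weight $\tau>0$ and a KL weight $\sigma>0$, put
$$\alpha=\frac{\sigma}{\sigma+\tau}\in(0,1),\qquad \beta=\frac1{\sigma+\tau}.$$
At iteration $k\ge1$, with baseline $\bar\pi_k$, CVI computes $Q_k=r+\gamma PV_{k-1}$ and, in each state,
$$V_k=\max_{\pi}\big\{\langle\pi,Q_k\rangle+\tau\mathcal H(\pi)-\sigma D_{KL}(\pi\|\bar\pi_k)\big\},\tag{1}$$
where $\mathcal H$ is the entropy. The maximizer is
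$$\pi_k=\bar\pi_k^{\alpha}\,e^{\beta(Q_k-V_k)}.\tag{2}$$
Thus $\alpha$ is the exponent of the baseline, and normalization in Eq. (2) determines $V_k$. The *standard run* starts from $V_0=0$, with $\pi_j$ uniform for $j\le0$.

The operator $T_\tau V=\tau\log\sum_a e^{(r+\gamma PV)/\tau}$ is a $\gamma$-contraction. We denote its fixed point by $V^*$ and set $Q^*=r+\gamma PV^*$ and $\pi^*=e^{(Q^*-V^*)/\tau}$.

### Bound on Policy Updates

The bound whose extension is in question is the error-free case of Lemma 3 of Zhu and Matsubara (2020). Our proofs do not use it.

**Lemma 1** (Kozuno, Uchibe, and Doya 2019). *If $\bar\pi_k=\pi_{k-1}$ for all $k$, then*
$$\max_sD_{KL}(\pi_k\|\bar\pi_k)\le2\beta\sum_{j=0}^{k-1}\alpha^j\gamma^{k-1-j}.$$

## Proposed Criterion

We first define interpolation rules and give conditions under which they converge. Two lemmas then lead to the converse, and we finish with the threshold on the discount factor.

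### Interpolating Several Policies

A *rule* is an array of weights $\lambda_{k,j}\ge0$ with $\sum_{j<k}\lambda_{k,j}=1$. It sets
$$\bar\pi_k=\sum_{j<k}\lambda_{k,j}\pi_j.\tag{3}$$
It has *window* $m$ if $\lambda_{k,j}=0$ for $j<k-m$, and *period* $p$ if $\lambda_{k+p,j+p}=\lambda_{k,j}$. Its *reuse* is
$$R=\sup_j\sum_k\lambda_{k,j}.$$
Time-invariant weights have $R=1$.

A rule is *recursive* if, for some stride $d\ge1$, the identity
$$\bar\pi_{k+d}=\zeta_k\pi_k+(1-\zeta_k)\bar\pi_k\qquad(k\ge1)\tag{4}$$
holds at the level of weights, where $\zeta_k\in[0,1]$ has infinite sum on each residue class modulo $d$. For $d=1$ this is the CPI recursion. With a finite window the sum condition is automatic, because an old iterate leaves the mixture only when some $\zeta_k=1$.

A standard run *converges* if $\pi_k,\bar\pi_k\to\pi^*$. It *oscillates* if $J(\bar\pi_k)$ has no limit and $\max_sD_{KL}(\pi_k\|\bar\pi_k)$ does not tend to zero. An oscillating run admits no vanishing bound like Lemma 1, and the decreases of its return have infinite sum. For a given $\alpha$, a rule is *stable* if the standard run converges on every MDP, for all $\gamma$ and $\beta$.

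**Theorem 2.** *The standard run converges on every MDP under any one of the following conditions:*

*[1] the rule is recursive;*

*[2] the window is finite and $\alpha R\le1$;*

*[3] the window is finite and $\gamma(1+\alpha\theta)<1$, where $\theta=1-e^{-2/(\tau(1-\gamma))}$.*

*Under [3], and under [2] with $\alpha R<1$,*
$$\max_sD_{KL}(\pi_k\|\bar\pi_k)\le C\mu^k,$$
*where $C$ and $\mu<1$ depend only on $\alpha,\beta,\gamma,m$ and $R$.*

*Proof.* See the Appendix. ∎

The conditions concern only the weights actually used, so they also cover weights chosen adaptively.

### Constructing Oscillation from the Baseline

Fix a periodic rule with a finite window, and extend its weights periodically to all integer times. Let $N$ be a multiple of $p$. For $N$-periodic sequences, put $(\Lambda z)_k=\sum_j\lambda_{k,j}z_j$ and take inner products over one period. Let $E$ be the space of such sequences with zero sum. For $c\in E$ and positive $z$, define
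$$G_c(z)=\langle c,\ \log z-\alpha\log\Lambda z\rangle.$$
Call $c$ *amplifiable* if some $z$ with entries in $(0,1)$ satisfies $G_c(z)<0$ and $G_c(1-z)<0$.

To see the purpose, consider a two-action state whose policy is $(z_k,1-z_k)$ and whose value is a large multiple of $c_k$. By Eq. (2), both action values then fluctuate less, in Euclidean norm, than the state value does. This gain can pay for discounting.

**Lemma 3.** *Suppose that [1] the rule is periodic with a finite window; [2] it is not recursive; and [3] $\alpha R>1$. Then, for every sufficiently large multiple $N$ of $p$, each nonzero $c\in E$ has an amplifiable time shift.*

*Proof.* See the Appendix. ∎

The next lemma lets us ignore the initialization. A *free run* is a solution of Eqs. (1)–(3) on a finite two-action MDP with arbitrary real rewards, arbitrary $\beta$ and $V_0$, and arbitrary positive initial policies.

**Lemma 4.** *Suppose that a rule with a finite window has a free run at discount $\gamma'$ whose policies stay bounded away from zero and whose baselines do not converge. Then, for the same $\alpha$, every $\gamma\in(\gamma',1)$ and all sufficiently large $\beta$, the standard run oscillates on some two-action MDP. Its policies are eventually periodic if those of the free run are.*

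*Proof.* See the Appendix. ∎

### Exact Criterion for Periodic Rules

**Theorem 5.** *A periodic rule with a finite window is stable if and only if it is recursive or $\alpha R\le1$.*

*If neither holds, there is $\gamma_0<1$ such that, for every $\gamma\in(\gamma_0,1)$ and all sufficiently large $\beta$, the standard run oscillates on some two-action MDP, with eventually periodic policies.*

*Proof.* See the Appendix. ∎

In the second case the return drops by a fixed amount in every cycle. In terms of the regularization weights, $\alpha R\le1$ reads $\tau\ge(R-1)\sigma$. Outside the CPI family, the entropy bonus must pay exactly for the excess reuse.

### Critical Discount Factor

We now fix $\gamma$ and allow every rule with a finite window.

**Theorem 6.** *Fix $\alpha$ and $\gamma$. The standard run converges for every finite-window rule, every MDP and every $\beta$ if and only if*
$$\gamma(1+\alpha)\le1.$$
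*Otherwise there is a periodic finite-window rule with weights in $\{0,1\}$ for which, at all sufficiently large $\beta$, the standard run oscillates on some two-action MDP.*

*Proof.* See the Appendix. ∎

**Remark.** The restriction to large $\beta$ in Theorems 5 and 6 cannot be dropped. For fixed $\alpha$ and $\gamma$, condition [3] of Theorem 2 holds once $\beta$ is small enough.

## Results for Specific Rules

A rule whose weights are all positive on a window $m\ge2$ is not recursive. Indeed, the weight on the latest iterate forces $d=1$ in Eq. (4). Dropping the oldest iterate then forces $\zeta_k=1$, which contradicts positivity.

### Two Consecutive Policies

Take as baseline the mixture considered by Zhu and Matsubara,
$$\bar\pi_{k+1}=\zeta_k\pi_k+(1-\zeta_k)\pi_{k-1},$$
with periodic $\zeta_k\in(0,1)$. The iterate $\pi_k$ receives total weight $\zeta_k+1-\zeta_{k+1}$. By Theorem 5, the rule is stable exactly when
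$$\max_k(\zeta_k-\zeta_{k+1})\le\tau/\sigma.$$
The example in the Introduction has $0.2>1/9$. Replacing $\pi_{k-1}$ by $\bar\pi_k$ makes the rule recursive and removes the restriction.

### Delayed Checkpoints

Save every $p$-th iterate, and let $\bar\pi_k$ be the latest saved iterate with index at most $k-1-t$, where $t$ is a latency. A saved iterate is used at lags $t+1,\dots,t+p$, so $R=p$.

Checkpointing alone ($t=0$) is recursive, and latency alone ($p=1$) has $R=1$. Both are always stable. In a recursive rule, however, the lags at which an iterate is used form an initial segment of $d,2d,3d,\dots$. Hence for $p\ge2$ and $t\ge1$ the rule is not recursive, and it is stable exactly when $\alpha p\le1$.

### Arbitrary Weights on a Window

For $m\ge2$, all rules with window $m$ are stable if and only if $\alpha m\le1$. Sufficiency follows from $R\le m$. For necessity, mix the checkpoint rule with $p=m$ and $t=0$ with a small share of uniform weights. The result has positive weights and reuse arbitrarily close to $m$.

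## Discussion and Conclusion

The vanishing divergence bound behind entropy-aware monotonic improvement does not extend to arbitrary interpolated baselines. For periodic finite-window rules, limited reuse and the CPI recursion are the only sources of stability. For unrestricted finite-window rules, the critical discount factor is $1/(1+\alpha)$.

Our counterexamples use prescribed weights. They do not address the particular advantage-based coefficient of Zhu and Matsubara, and they do not apply to those authors' experiments, where the baseline is the previous iterate. The MDPs in Theorem 5 come from a compactness argument and may be large, and we do not claim that their cycles are attracting. The critical discount factor of an individual rule, and the case $\tau=0$, remain open.

## References

Agarwal, A.; Kakade, S.; Lee, J.; and Mahajan, G. 2021. On the theory of policy gradient methods. *JMLR* 22.

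Azar, M. G.; Gómez, V.; and Kappen, H. 2012. Dynamic policy programming. *JMLR* 13.

Bertsekas, D. 2011. Approximate policy iteration: a survey and some new methods. *Journal of Control Theory and Applications* 9.

Chazan, D.; and Miranker, W. 1969. Chaotic relaxation. *Linear Algebra and its Applications* 2.

Davey, A.; Shilova, A.; Driss, B.; and Akrour, R. 2025. StaQ: a finite memory approach to discrete action policy mirror descent. arXiv:2506.13862.

Kakade, S.; and Langford, J. 2002. Approximately optimal approximate reinforcement learning. *ICML*.

Kozuno, T.; Uchibe, E.; and Doya, K. 2019. Theoretical analysis of efficiency and robustness of softmax and gap-increasing operators in reinforcement learning. *AISTATS*.

Liu, J.; Li, W.; and Wei, K. 2025. On the convergence of policy mirror descent with temporal difference evaluation. arXiv:2509.18822.

Nachum, O.; Norouzi, M.; Xu, K.; and Schuurmans, D. 2018. Trust-PCL: an off-policy trust region method for continuous control. *ICLR*.

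Pirotta, M.; Restelli, M.; Pecorino, A.; and Calandriello, D. 2013. Safe policy iteration. *ICML*.

Vieillard, N.; Kozuno, T.; Scherrer, B.; Pietquin, O.; Munos, R.; and Geist, M. 2020. Leverage the average: an analysis of KL regularization in reinforcement learning. *NeurIPS*.

Vieillard, N.; Pietquin, O.; and Geist, M. 2020. Deep conservative policy iteration. *AAAI*.

Wagner, P. 2011. A reinterpretation of the policy oscillation phenomenon in approximate policy iteration. *NeurIPS*.

Williams, R.; and Baird, L. 1993. Analysis of some incremental variants of policy iteration. Technical Report NU-CCS-93-11, Northeastern University.

Zhang, L.; and Ba, J. 2026. EMA policy gradient: taming reinforcement learning for LLMs with EMA anchor and top-k KL. arXiv:2602.04417.

Zhu, L.; Kitamura, T.; and Matsubara, T. 2021. Cautious policy programming. arXiv:2107.05798.

Zhu, L.; and Matsubara, T. 2020. Ensuring monotonic policy improvement in entropy-regularized value-based reinforcement learning. arXiv:2008.10806.

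## Appendix

### Proof of Theorem 2

Adding a constant $b$ to $V_0$ adds $\gamma^kb$ to $V_k$ and leaves the policies unchanged. We may therefore take $V_0$ to be any constant at most $\min V^*$. Put $u_k=\beta(V^*-V_k)$ and $U_k=\|u_k\|_\infty$. Eq. (2) gives
$$\log\frac{\pi^*}{\pi_k}=\alpha\log\frac{\pi^*}{\bar\pi_k}+\gamma Pu_{k-1}-u_k,\tag{5}$$
$$e^{-u_k}=\sum_a(\pi^*)^{1-\alpha}\bar\pi_k^\alpha\,e^{-\gamma Pu_{k-1}}.\tag{6}$$
By Hölder's inequality and induction, $u_k\ge0$.

**Case [1].** Take $V_0$ low enough that also $V_d\ge V_0$. Convexity and Eq. (4) give
$$D_{KL}(\pi_k\|\bar\pi_{k+d})\le(1-\zeta_k)D_{KL}(\pi_k\|\bar\pi_k).$$
Using $\pi_k$ as a candidate in Eq. (1) at time $k+d$, we obtain
$$V_{k+d}-V_k\ge\gamma P_{\pi_k}(V_{k+d-1}-V_{k-1})+\sigma\zeta_kD_{KL}(\pi_k\|\bar\pi_k).$$
By induction $V_k\le V_{k+d}\le V^*$. So $V_k$ has a limit $V^{(i)}$ on each residue class $i$ modulo $d$, and $\sum_k\zeta_k\sum_sD_{KL}(\pi_k\|\bar\pi_k)<\infty$.

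Let $M(\pi)=\max_{s,a}\log(\pi^*/\pi)$, which is nonnegative and convex. Eq. (5) gives $M(\pi_k)\le\alpha M(\bar\pi_k)+\gamma U_{k-1}$, and hence
$$M(\bar\pi_{k+d})\le\big(1-(1-\alpha)\zeta_k\big)M(\bar\pi_k)+\zeta_k\gamma U_{k-1}.\tag{7}$$
Since $U_k$ is bounded, all policies are bounded away from zero.

Because $\sum\zeta_k=\infty$ on class $i$, that class has a subsequence along which $\pi_k$ and $\bar\pi_k$ tend to the same positive policy. Passing to the limit in Eq. (2) and normalizing gives $V^{(i)}=T_\tau V^{(i-1)}$. This holds for all $i$, so every $V^{(i)}$ equals $V^*$. Thus $U_k\to0$. Eq. (7) now gives $M(\bar\pi_k)\to0$, and so $M(\pi_k)\to0$. This proves convergence.

**Finite windows.** Now take $V_0=\min V^*$, and use the Hilbert projective distance
$$L(\pi)=\max_{s,a,a'}\log\frac{\pi(a|s)\,\pi^*(a'|s)}{\pi^*(a|s)\,\pi(a'|s)}.$$
Its sublevel sets are defined by linear inequalities, so they are convex. Together with Eq. (5), this gives
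$$L(\bar\pi_k)\le\max_{k-m\le j<k}L(\pi_j),\qquad L(\pi_k)\le\alpha L(\bar\pi_k)+\gamma U_{k-1}.\tag{8}$$
Also $|\log(\pi/\pi^*)|\le L(\pi)$, so $D_{KL}(\pi_k\|\bar\pi_k)\le L(\pi_k)+L(\bar\pi_k)$. It therefore suffices to bound $L(\pi_k)$.

The ranges of $V^*$ and $Q^*$ have length at most $2/(1-\gamma)$. With $Z=2\beta/(1-\gamma)$, it follows that $U_0\le Z$ and $(1-\alpha)L(\pi_0)\le Z$.

**Case [2].** Let $D_k(s)=D_{KL}(\pi^*\|\pi_k)$. Averaging Eq. (5) under $\pi^*$ and using convexity gives
$$D_k+u_k\le\alpha\sum_j\lambda_{k,j}D_j+\gamma P_{\pi^*}u_{k-1}.$$
Choose $\nu\in(\gamma,1]$ with $\alpha R\le\nu^m$, taking $\nu<1$ if $\alpha R<1$. Multiply by $\nu^{-k}$ and sum over $1\le k\le K$. The coefficient of $D_j$ on the right is at most $\nu^{-j}$. Hence $X=\sum_{k=1}^K\nu^{-k}u_k$ satisfies
$$X\le mD_0+\frac\gamma\nu P_{\pi^*}(u_0+X),\qquad\text{so}\qquad\|X\|_\infty\le\frac{mL(\pi_0)+U_0}{1-\gamma/\nu}.$$
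Thus $U_k\to0$, and Eq. (8) gives $L(\pi_k)\to0$. If $\nu<1$, then $U_k=O(\nu^k)$. Induction in Eq. (8) then gives $L(\pi_k)=O(\mu^k)$ for any $\mu\in[\nu,1)$ with $\mu^m>\alpha$. The constants depend only on the stated parameters.

**Case [3].** In a fixed state write $\bar\pi_k\propto\pi^*e^f$ with $0\le f\le L:=L(\bar\pi_k)$. The function $\varphi(t)=\log\sum_a\pi^*e^{tf}$ is convex with $\varphi(0)=0$, so
$$-\log\sum_a(\pi^*)^{1-\alpha}\bar\pi_k^\alpha=\alpha\varphi(1)-\varphi(\alpha)\le\alpha(1-\alpha)\big(\varphi'(1)-\varphi'(0)\big).$$
The last difference is $\langle\bar\pi_k-\pi^*,f\rangle$. It is at most $L(1-e^{-L})$, because $\bar\pi_k\ge e^{-L}\pi^*$.

Put $x_k=\gamma U_k$, $y_k=(1-\alpha)L(\pi_k)$ and $\bar y_k=\max_{k-m\le j<k}y_j$. Note that $\theta=1-e^{-Z/(1-\alpha)}$. As long as $\bar y_k\le Z$, Eqs. (6) and (8) give
$$x_k\le\gamma x_{k-1}+\gamma\alpha\theta\,\bar y_k,\qquad y_k\le\alpha\bar y_k+(1-\alpha)x_{k-1}.$$
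By induction, $x_k,y_k\le Z$ for all $k$. Choose $\kappa\in(\gamma\alpha\theta/(1-\gamma),1)$ and set
$$\mu^m=\max\{\alpha+(1-\alpha)\kappa,\ \gamma+\gamma\alpha\theta/\kappa\}<1.$$
A second induction gives $x_k\le Z\mu^k$ and $y_k\le Z\mu^k/\kappa$. ∎

### Proof of Lemma 3

Let $N>2pm$. Entries of sequences are counted modulo $N$. For nonzero $c\in E$ define
$$y_j=c_j-\alpha\sum_{l=1}^m\lambda_{j+l,j}c_{j+l},\qquad\hat y_j=c_j-\alpha\sum_{l:\,\lambda_{j+l,j}=1}c_{j+l},$$
and $\mathcal Q_c(h)=\langle c,\ h^2-\alpha(\Lambda h)^2\rangle$. Then
$$G_c(1+th)=t\langle y,h\rangle-\tfrac12t^2\mathcal Q_c(h)+O(t^3).\tag{9}$$
Since $\Lambda$ is stochastic, $y=(I-\alpha\Lambda^\top)c$ is nonzero and has zero sum. So $y$ has a positive entry.

**Two tests.** If some positive $z$ has $G_c(z)<0$ and $\langle y,z\rangle>0$, then $c$ is amplifiable. Indeed, $G_c(\varepsilon z)=G_c(z)$ because $c$ has zero sum, and $G_c(1-\varepsilon z)<0$ for small $\varepsilon>0$ by Eq. (9). Such a $z$ exists in each of the following cases.

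(A) *There are $i\ne j$ with $\hat y_i>0$ and $y_j>0$.* Set $z_i=\delta\in(0,1)$, and set all other entries except $z_j$ to $1$. Fix $z_j$ so large that $\langle y,z\rangle>0$ for every such $\delta$. As $\delta\to0$, we have $G_c(z)=\hat y_i\log\delta+O(1)\to-\infty$.

(B) *$\mathcal Q_c$ is positive definite on a plane.* Choose $h\ne0$ in the plane with $\langle y,h\rangle=0$. For small $t\neq0$, the sequence $z=1+th$ has $G_c(z)<0$ and $\langle y,z\rangle=0$. Add to it a small positive multiple of $y$.

Suppose that no shift of $c$ is amplifiable. By (A), in each shift $\hat y$ has at most one positive entry. If it has one, then $y$ is nonpositive at every other index.

**Step 1: $c$ has exactly one positive entry.** The column sums $\sum_k\lambda_{k,j}$ average to $1$ over a period, and $R>1$. So some column $j_0$ has sum below $1$ and contains no weight equal to $1$. Consequently, at indices congruent to $j_0$ modulo $p$, the sequence $\hat y$ of any shift coincides with that shift.

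Two positive entries of $c$ congruent modulo $p$ could be shifted onto this class together. Hence $c$ has at most $p$ positive entries. Since $N>pm$, one of them is followed by $m$ nonpositive entries, and at that entry $\hat y$ is positive in every shift. Shifting any second positive entry to $j_0$ would give $\hat y$ two positive entries.

We may thus assume that $c_0$ is the only positive entry. Put $a=-c$. Then $a_j\ge0$ for $1\le j<N$, and $c_0=\sum_{j=1}^{N-1}a_j$. The nonpositivity of $y$ at all other indices, in every shift, says that
$$a_j\ge\alpha\sum_{l=1}^m\lambda_{t+l,t}\,a_{j+l}\qquad(1\le j<N,\ t\in\mathbb Z).\tag{10}$$

**Step 2: $a_j$ decays geometrically.** Let $A=\max_{1\le j\le m}a_j$. Choose a column $t$ with sum $R$, put $w_l=\alpha\lambda_{t+l,t}$, and let $l^*$ be the largest lag with $w_l>0$. Since $\sum_lw_l>1$, some $\xi\in(0,1)$ satisfies $\sum_lw_l\xi^l=1$.

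For $m<i<N$, multiply Eq. (10) by $\xi^{-j}$ and sum over $1\le j\le i-l^*$. Only the nonnegative entries $a_1,\dots,a_i$ occur. Those with indices in $(l^*,i-l^*]$ have the same coefficient on both sides and cancel. Keeping only the term in $a_i$ on the right gives
$$m\xi^{-m}A\ge w_{l^*}\xi^{l^*-i}a_i.$$
Hence, with $C$ and $\xi$ independent of $c$ and $N$,
$$a_i\le C\xi^iA\qquad(1\le i<N).\tag{11}$$
In particular $A>0$.

**Step 3: test (B) applies.** Let $d_0$ be the smallest lag that carries positive weight anywhere in the rule, say $\lambda_{t+d_0,t}>0$. Eq. (10) gives $a_j\ge\alpha\lambda_{t+d_0,t}a_{j+d_0}$ for $1\le j\le m$. Descending in steps of $d_0$ from an index attaining $A$, we find $d\in\{1,\dots,d_0\}$ with
$$a_d\ge\kappa A,\qquad\kappa=(\alpha\lambda_{t+d_0,t})^m.$$

Since $d\le d_0$, row $k+d$ of the weights is supported in $[k-m,k]$ for every $k$. If its restriction to $[k-m,k-1]$ were a multiple of row $k$ for every $k$, Eq. (4) would hold and the rule would be recursive. So for some $k$ there is a sequence $g$ supported in $[k-m,k-1]$ with
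$$(\Lambda g)_k=0,\qquad(\Lambda g)_{k+d}=1.$$
For each of the finitely many possible $d$, fix such $k$ and $g$ independently of $N$.

Let $c'$ be the shift of $c$ whose positive entry is at $k$. For real $b_1,b_2$, take $h=b_1g+b_2\mathbf 1_{\{k\}}$. Then $h_k=b_2$, $(\Lambda h)_k=0$ and $(\Lambda h)_{k+d}=b_1+\lambda_{k+d,k}b_2$. Dropping nonnegative terms and using $c_0\ge A$ and Eq. (11), we get
$$\mathcal Q_{c'}(h)\ge A\Big[b_2^2+\alpha\kappa\,(b_1+\lambda_{k+d,k}b_2)^2-C\xi^{N-m}\|g\|_2^2\,b_1^2\Big].$$
The first two terms form a positive definite form that does not depend on $N$. For large $N$, uniformly in $c$, the whole expression is therefore positive definite. By (B), $c'$ is amplifiable, a contradiction. ∎

### Proof of Lemma 4

Call a state *passive with net reward $\rho$* if its two actions have the same transitions and the reward $\rho-\tau\log2$. Uniform policies stay uniform there, and $V_k=\rho+\gamma PV_{k-1}$. A *sink* is an absorbing passive state with net reward $0$.

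For fixed $\alpha$, Eq. (2) depends only on $\beta r$ and $\beta V$. We may therefore work with $\beta=1$ and real rewards. Dividing the final rewards by any sufficiently large $\beta$ puts them in $[-1,1]$.

**Two extra states.** Let $s$ be a state at which $\bar\pi_k(1|s)$ does not converge in the free run. Add a copy $s'$ with the same rewards, outgoing transitions and run as $s$. Add also an absorbing state $o$ with rewards $\tau\log\frac13$ and $\tau\log\frac23$, and give it the constant run $V_k=0$, $\pi_k=(\frac13,\frac23)$. Denote the enlarged free run by $(\pi_k^\circ,V_k^\circ)$.

**Reaching the free run.** Change the discount to $\gamma$ and multiply all transition probabilities by $\gamma'/\gamma$. From each state-action pair, send the remaining probability to the head of a private path of $m+1$ passive states ending in a sink. As the sole exception, the pair $(s',1)$ sends half of the remainder to its path and half to $o$.

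In the standard run, the head of a path with net rewards $\rho_0,\dots,\rho_m$ has value $\sum_{i<\min(k,m+1)}\gamma^i\rho_i$ at time $k$. Its values at times $1,\dots,m$ can thus be prescribed freely, with all later values zero. Choose them successively so that, on all states of the enlarged free run,
$$Q_k=V_k^\circ+\log\pi_k^\circ-\alpha\log\bar\pi_k\qquad(2\le k\le m+1),$$
where $\bar\pi_k$ is the baseline of the standard run. By Eq. (2), $(\pi_k,V_k)=(\pi_k^\circ,V_k^\circ)$ at these $m$ consecutive times. Afterwards the added transitions contribute zero to $Q_k$, so the equality persists.

**The return.** From the head of every path, the true return is $J_1=-\tau\log2/(1-\gamma)$. For $k\ge m+2$, the return $J_2$ of $\bar\pi_k$ from $o$ satisfies
$$J_2=-\tau\mathcal H(\tfrac13,\tfrac23)+\gamma'J_2+(\gamma-\gamma')J_1.$$
So $J_2$ is independent of $k$, and $J_2>J_1$. The returns of $\bar\pi_k$ from $s'$ and from $s$ differ by
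$$\tfrac12(\gamma-\gamma')(J_2-J_1)\,\bar\pi_k(1|s),$$
which has no limit. Hence the return from one of these two states has no limit. Make it the starting state.

**The divergence.** Suppose that $\max_sD_{KL}(\pi_k\|\bar\pi_k)\to0$. The policies of the free run are bounded away from zero, so $\log\pi_k^\circ-\log\bar\pi_k^\circ\to0$. Eq. (2) then gives $V_k^\circ=T_\tau V_{k-1}^\circ+o(1)$ in the MDP of the free run. By contraction, its values converge, and hence so do its policies and baselines. This contradicts the hypothesis. ∎

### Proof of Theorem 5

Sufficiency is Theorem 2. For necessity, fix $N$ as in Lemma 3. By Lemma 4, it suffices to construct a periodic free run with nonconstant baselines. Take $\beta=1$.

Let $(Sv)_k=v_{k-1}$. Let $f(z)$ be the orthogonal projection of $\log z-\alpha\log\Lambda z$ onto $E$, so that $\langle c,f(z)\rangle=G_c(z)$. Amplifiability is defined by strict inequalities, and the sequences $z$ with $\Lambda z$ constant form a proper subspace. We may therefore always choose the witness $z$ with $\Lambda z$ nonconstant.

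By Lemma 3 and compactness of the unit sphere, there are a finite set $\mathcal Z$ of such witnesses and an $\eta>0$ with the following property. Every nonzero $v\in E$ has some $j(v)\in\{0,\dots,N-1\}$ and $z^v\in\mathcal Z$ with
$$\langle S^{-j(v)}v,f\rangle\le-\eta\|v\|_2\qquad\text{for }f=f(z^v)\text{ and }f=f(1-z^v).$$
Let $F$ bound the norms of these finitely many vectors $f$. For $B$ large enough and $\|v\|_2=B$,
$$\|S^{-j(v)}v+f\|_2^2\le B^2-2\eta B+F^2=:B_1^2,\qquad0<B_1<B.\tag{12}$$
Fix $B_2\in(B_1,B)$. Choose a finite subset $\mathcal V$ of the sphere of radius $B$ in $E$ whose convex hull contains the ball of radius $B_2$. Set the discount to $\gamma_0=(B_1/B_2)^{1/N}$.

**States and run.** For each $v\in\mathcal V$, create a state $s_v$ and a path of $j(v)$ passive states with zero net reward that leads into it. Let $t_v$ be the head of the path, with $t_v=s_v$ if $j(v)=0$. Add a sink with value zero.

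At $s_v$, prescribe the value sequence $S^{-j(v)}v$ and the policies $(z^v_k,1-z^v_k)$. The state $i$ steps before $s_v$ gets uniform policies and the value sequence $\gamma_0^iS^{i-j(v)}v$, which satisfies its update. In particular, $t_v$ has the value sequence $\gamma_0^{j(v)}v$.

**Rewards and transitions.** Eq. (2) holds at $s_v$ exactly when
$$Q_k(s_v,a)=V_k(s_v)+\log\pi_k(a|s_v)-\alpha\log\bar\pi_k(a|s_v).$$
Let $r(s_v,a)$ be the time average of the right side, and let $q\in E$ be the remainder. By Eq. (12), $\|q\|_2\le B_1$. So there is a probability vector $(\omega_w)_{w\in\mathcal V}$ with
$$S^{-1}q=\gamma_0^N\sum_w\omega_w\,w.$$
From $(s_v,a)$, move to $t_w$ with probability $\omega_w\gamma_0^{N-1-j(w)}$, and otherwise to the sink. The probabilities assigned to the heads sum to at most $1$, and
$$\gamma_0(PV_{k-1})(s_v,a)=\gamma_0^N\sum_w\omega_w\,w_{k-1}=q_k.$$
The prescribed sequences therefore form an $N$-periodic free run with positive policies. The baseline $\Lambda z^v$ at $s_v$ is nonconstant, as required. ∎

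### Proof of Theorem 6

If $\gamma(1+\alpha)\le1$, condition [3] of Theorem 2 holds because $\theta<1$. Otherwise choose
$$\frac1{1+\alpha}<c<\gamma'<\gamma.$$
We construct a free run at discount $\gamma'$ to which Lemma 4 applies. Its value vector acts as a shift register, controlled by a library of stored policies that it keeps renewing.

**Coordinates.** For a value vector $w$, let $\pi[w]\propto e^{(r+\gamma'Pw)/\tau}$. We use the moving-average form of the update (Kozuno, Uchibe, and Doya 2019; Vieillard et al. 2020), which follows by substitution in Eq. (2). A step from value $v$ with baseline $\pi[w]$ produces the policy $\pi[w']$ and the value $\Phi_\tau(w,v)$, where
$$w'=\alpha w+(1-\alpha)v,\qquad\Phi_\tau(w,v)=\frac{T_\tau w'-\alpha T_\tau w}{1-\alpha}.\tag{13}$$
In the sup norm, $\Phi_\tau(w,\cdot)$ is $\gamma'$-Lipschitz. Let $T_0$ and $\Phi_0$ be the versions with the hard maximum. With two actions, $\|\Phi_\tau-\Phi_0\|\le\tau\log2/(1-\alpha)$.

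**The MDP.** Choose $\varepsilon=\alpha^\ell$, with $\ell$ a positive integer, so small that
$$\varepsilon<1-\alpha,\qquad c\alpha(1-\varepsilon)>1-c.$$
This is possible because $c(1+\alpha)>1$. Put $\omega=c/\gamma'<1$ and $K=2(1-\alpha)/(\alpha\varepsilon)$. Choose $n\ge1$ with
$$K\omega^n\le\gamma',\qquad2\omega^n/\varepsilon\le(1-\gamma')/4.$$
The states are $0,\dots,n$ and a sink of value zero, which receives all unassigned probability.

| State | Action | Reward | Transition |
|---|---|---|---|
| $j<n$ | reset | $0$ | to $0$ with probability $\omega^{j+1}$ |
| $j<n$ | advance | $\omega^j(1-c)$ | to $j+1$ |
| $n$ | first | $\omega^n$ | to the sink |
| $n$ | second | $\omega^n\big(1-K(1-\varepsilon/2)\big)$ | to $0$ with probability $K\omega^n/\gamma'$ |

Represent a value vector by the coordinates $x_j=V(j)/\omega^j$, keeping the norm $\|x\|=\max_j\omega^j|x_j|$. Then
$$(T_0x)_j=\max\{cx_0,\ 1-c+cx_{j+1}\}\quad(j<n),$$
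$$(T_0x)_n=1+K\max\{0,\ x_0-1+\varepsilon/2\}.$$

**Shifting in a bit.** For $q=(q_1,\dots,q_n)\in\{0,1\}^n$ and $b\in\{0,1\}$, take $w=(1-b\varepsilon,q)$ and $v=(0,q)$. We claim that $\Phi_0(w,v)=(q,b)$. Here $w'=(\alpha(1-b\varepsilon),q)$.

- If $j<n$ and $q_{j+1}=1$, advancing is strictly best at both $w$ and $w'$. The output is $1-c+cv_{j+1}=1$.
- If $j<n$ and $q_{j+1}=0$, resetting is strictly best at both, since $c\alpha(1-\varepsilon)>1-c$. The output is $cv_0=0$.
- At state $n$, we have $(T_0w')_n=1$. Also $(T_0w)_n$ equals $1/\alpha$ for $b=0$ and $1$ for $b=1$. The output is $b$.

All these maximizers are strict. Choose $\delta>0$ so that they remain strict when $w$ moves by at most $\delta$, with $v$ fixed. Such a move leaves the outputs at $j<n$ unchanged. It changes the output at $n$, in norm, by at most
$$\omega^n\alpha K\delta/(1-\alpha)=2\omega^n\delta/\varepsilon\le(1-\gamma')\delta/4.$$
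Choose $\tau$ with $\tau\log2/(1-\alpha)\le(1-\gamma')\delta/4$. Then, whenever $\|w-(1-b\varepsilon,q)\|\le\delta$, every $v$ satisfies
$$\|\Phi_\tau(w,v)-(q,b)\|\le\gamma'\|v-(0,q)\|+(1-\gamma')\delta/2.\tag{14}$$

**The library.** A *label* is a vector $(t,q)$ with $q\in\{0,1\}^n$ and $t\in\{1\}\cup\{1-\alpha^i:0\le i\le\ell\}$. For each label we maintain a stored iterate $\pi[w]$ with $w$ within $\delta$ of the label. Only stored iterates are used as baselines.

Let $C_0$ bound $\|\Phi_\tau(w,0)\|$ over all such $w$. Starting from $V_0=0$, the values have norm at most $C_0/(1-\gamma')$ for as long as the library is maintained. Choose $H$ with $(\gamma')^HC_0/(1-\gamma')\le\delta/2$.

To *write* a word $x\in\{0,1\}^{n+1}$, first take $H$ steps with the baseline labelled $(1,0,\dots,0)$. These are steps with $q=0$ and $b=0$, so they drive the value toward zero. Then take $n+1$ steps that shift in $x_0,\dots,x_n$. Before each of them, the intended word has first coordinate zero, so Eq. (14) applies. The final value is within $\delta$ of $x$.

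To *renew* a label, write a word, take one more step, and store the resulting policy under that label:

- For $(t,q)$ with $t\in\{0,1\}$, write $(t,q)$ and use the baseline labelled $(t,q)$.
- For $(1-\alpha^i,q)$ with $i\ge1$, write $(1,q)$ and use the baseline labelled $(1-\alpha^{i-1},q)$.

In both cases the label equals $\alpha$ times the baseline's label plus $1-\alpha$ times the word. By Eq. (13), the new $w'$ is within $\delta$ of the label, so the library is maintained.

**The rule.** Renew all labels in a fixed cyclic order. This defines a periodic rule with weights in $\{0,1\}$ and window at most its period. Extend the schedule to nonpositive times, and initialize the stored iterates exactly at their labels.

All the vectors $w'$ remain bounded, so the policies stay bounded away from zero. Every period uses the baselines labelled $(1,0,\dots,0)$ and $(1,1,\dots,1)$. At state $0$, the first prefers resetting and the second prefers advancing, each by a margin bounded away from zero. The baselines therefore do not converge, and Lemma 4 completes the proof. ∎
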